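# One Joker or all of them: Joker games against positional opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Joker games of Van den Bos and Stoelinga, Player 1 may pay a Joker to dictate the outcome of a move in a concurrent reachability game. The Joker rank, computable in polynomial time, is the number of Jokers she needs against arbitrary opponents. We ask how far this bound can be improved when the opponent is unknown but deterministic and positional, and his actions are observed. Whether she can then win without Jokers is decidable in polynomial time. However, it is PSPACE-hard to distinguish games where one Joker suffices from games where the full rank is needed. For every $\varepsilon>0$, this holds even for games with $N$ states and rank at least $N^{1/2-\varepsilon}$. We also give games in which saving $s$ Jokers takes $2^s$ memory states. Finally, we refute the published claim that strategies inspired by global cost-minimal strategies are admissible against positional opponents. Deciding this property is PSPACE-complete, already for positional Joker attractor strategies in deterministic turn-based games.

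## 1. Introduction

**Joker ranks.** When Player 1 cannot win a reachability game, one may ask how much help she needs. Van den Bos and Stoelinga [1] measure help in *Jokers*: moves in which she also selects the opponent's action and the next state. An attractor construction gives each state a *Joker rank*, which is exactly the number of Jokers she needs against arbitrary opponents.

The same paper considers a weaker opponent, who always behaves in the same way in the same state. Such *positional* opponents fit its application to testing, where they model a system that resolves each choice in its specification in one fixed way. Theorem 6.6(2) of [1] asserts that strategies derived from Joker minimization are admissible, that is, undominated, against these opponents.

**Our approach.** A positional opponent can be learned. After one visit to a state, Player 1 knows what he will do there next time, and this knowledge can replace a Joker. We define the *positional cost* of a game as the number of Jokers that a single strategy needs to win against all positional opponents. It can be far below the rank, so one may hope for a refined attractor that captures the saving.

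We give such an attractor for games of positional cost zero. Our main result is that, unless P = PSPACE, this cannot be extended even to cost one: no polynomial-time algorithm can always certify that a single Joker can be saved, even when all but one can. The proof uses a game in which every test that Player 1 fails sends her into an unexplored part of the game, which she can only leave with a Joker.

**Contributions.** Throughout, opponents are deterministic and their actions are observed.

1. We characterize positional cost zero by a polynomial-time fixpoint (Theorem 4.4).
2. We determine, within a factor of two, the memory needed to save Jokers in a family of games. It is exponential in the saving (Theorem 4.5).
3. We prove that it is PSPACE-hard to tell whether the positional cost is $1$ or equals the rank $r$. This holds for each fixed $r\ge2$, and also for $r\ge N^{1/2-\varepsilon}$ (Theorem 5.1, Corollary 5.2). So the trivial approximation ratio $r$ is optimal unless P = PSPACE.
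4. We refute Theorem 6.6(2) of [1], and prove that admissibility of a positional strategy against positional opponents is PSPACE-complete (Example 6.2, Theorem 6.3).

**Paper organization.** Section 2 discusses earlier work and Section 3 recalls Joker games. Section 4 introduces positional cost, Section 5 gives the main lower bound, and Section 6 treats admissibility. Section 7 lists open questions. The proofs are in Appendix A.

## 2. Related work

**Admissibility.** Dominance in graph games was studied by Berwanger [2] and Faella [3], and in concurrent games by Basset et al. [4]. Their opponents may use memory. We take the restriction to positional opponents from [1], which uses it for admissibility and does not study positional cost.

**Fixed but unknown opponents.** The closest hardness results concern regret. Papadimitriou and Yannakakis [5] prove that achieving a given competitive ratio in the Canadian traveller problem is PSPACE-complete. Hunter, Pérez and Raskin [6] prove PSPACE-completeness of regret minimization against positional opponents, for limit-inferior and mean-payoff objectives.

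Other models give an explicit list of possible environments. Reachability is then NP-complete for the colour-restricted adversaries of Asta and Avni [7], and PSPACE-complete for almost-sure winning in multi-environment MDPs [8]. Brice et al. [9] observe that a team can profit from waiting in order to learn a memoryless opponent.

In our setting the opponent's choices at different states are independent, and the objective is plain worst-case cost. To our knowledge, neither the jump in complexity between zero Jokers and one, nor the polynomial gap, was known.

**Techniques.** Recording a truth assignment by the places a player has visited is a known device [5, 11]. Our PSPACE upper bound follows [6] in tracking the opponent's commitments. Our fixpoint is modelled on the one for almost-sure reachability [10], and our running example is a variant of Moore's combination lock [12].

## 3. Joker games

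We recall the definitions of [1].

**Definition 3.1.** A *concurrent game* $G$ has a finite set $Q$ of $N$ states, an initial state $q^0$, and goal states $R\subseteq Q$. In state $q$, Players 1 and 2 simultaneously choose actions $a\in\Gamma_1(q)$ and $x\in\Gamma_2(q)$ from finite non-empty sets. Player 3 then picks the next state from the non-empty set $\mathit{Moves}(q,a,x)$.

The game is *deterministic* if all these sets are singletons. It is *turn-based* if in each state Player 1 or Player 2 has only one action. A play records the states and the actions of both players. A strategy chooses an action as a function of the play so far, and is *positional* if it only uses the current state.

**Definition 3.2.** In the *Joker game* of $G$, Player 1 may also play a *Joker* $(a,x,q')$ with $q'\in\mathit{Moves}(q,a,x)$. The game then moves to $q'$, whatever Player 2 plays. Her other moves are called *regular*.

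The cost of a play is the number of Jokers before its first visit to $R$, or $\infty$ if there is no such visit. $\mathit{Cost}(q)$ is the least cost that Player 1 can guarantee from $q$. A strategy is *cost-minimal* if it guarantees this cost, and *global cost-minimal* if it does so from every state that can reach $R$.

For $X\subseteq Q$, with $a$ and $x$ ranging over enabled actions, let

$$\mathit{Pre}(X)=\{q\mid\exists a\,\exists x:\mathit{Moves}(q,a,x)\cap X\neq\emptyset\},$$
$$\mathit{CPre}(X)=\{q\mid\exists a\,\forall x:\mathit{Moves}(q,a,x)\subseteq X\}.$$

The attractor $\mathit{Attr}(X)$ is obtained by repeating the step $X:=X\cup\mathit{CPre}(X)$ until nothing changes.

**Definition 3.3.** Let $\mathit{JAttr}^0=\mathit{Attr}(R)$ and $\mathit{JAttr}^{k+1}=\mathit{Attr}(\mathit{JAttr}^k\cup\mathit{Pre}(\mathit{JAttr}^k))$. The *rank* $\mathit{JRank}(q)$ is the least $k$ with $q\in\mathit{JAttr}^k$.

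The states in $\mathit{Pre}(\mathit{JAttr}^k)\setminus\mathit{JAttr}^k$ are *Joker states*. In such a state, a *Joker attractor strategy* plays a Joker into $\mathit{JAttr}^k$. In a state added by an attractor step, it plays a regular action that forces the game into the set obtained before that step.

We use three results of [1]. First, $\mathit{JRank}(q)=\mathit{Cost}(q)$ (Theorem 4.7). Second, this number is finite exactly when $q$ can reach $R$ (Theorem 5.2). Third, Joker attractor strategies are cost-minimal from every state (Theorem 5.3).

## 4. Positional opponents

### 4.1. Positional cost

**Definition 4.1.** A *positional opponent* is a table $f$ with an entry $f(q)\in\Gamma_2(q)$ for each state, and an entry $f(q,a,x)\in\mathit{Moves}(q,a,x)$ for each state and pair of enabled regular actions. Let $\mathit{Outc}(\sigma,f)$ be the play of a Player 1 strategy $\sigma$ against $f$. The *positional cost* of $q$ is

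$$\mathit{PCost}(q)=\min_\sigma\max_f\ \mathit{Cost}(\mathit{Outc}(\sigma,f)),$$

where $\sigma$ ranges over all strategies from $q$ in the Joker game.

The rank and positional cost of a game are those of its initial state. Clearly $\mathit{PCost}(q)\le\mathit{JRank}(q)$, and one is finite exactly when the other is.

Randomization does not lower the positional cost if the bound must hold with probability 1. There are finitely many positional opponents, so some fixed outcome of the coin flips works against all of them.

In deterministic turn-based games, positional cost equals rank. Indeed, if Player 2 always picks a successor of maximal rank, then regular moves never lower the rank, and a Joker lowers it by at most one. Concurrency changes this.

Our constructions use an absorbing goal state $\top$, an absorbing losing state $\bot$, and two other kinds of states.

- In a *Player $i$ state*, Player $i$ picks the next state from a given list, and the other player has one action.
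- In a *penny*, Player 2 plays $H$ or $T$. Player 1 either *looks*, or *guesses* $H$ or $T$. Looking leads to the penny's *look successor*. A correct guess leads to its *match successor*, and a wrong guess leads to $\bot$.

Against a positional opponent, Player 1 can match every penny that she has visited before.

**Example 4.2.** The game $\mathit{Lock}_L$ consists of pennies $p_1,\dots,p_L$ and starts in $p_1$. Every look successor is $p_1$. The match successor of $p_c$ is $p_{c+1}$, where $p_{L+1}=\top$.

An opponent with memory can make every guess wrong, so the rank is $L$. The positional cost is $0$: Player 1 looks at each new penny and matches each known one.

### 4.2. Winning without Jokers

On her first visit to a state, Player 1 needs an action that is safe against every action of Player 2. On later visits she needs to make progress, but she may tailor her action to his.

**Definition 4.3.** Let $\mathit{RPre}(Y)=\{q\mid\forall x\,\exists a:\mathit{Moves}(q,a,x)\subseteq Y\}$. With $\nu$ and $\mu$ denoting greatest and least fixpoints, the *learning attractor* is

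$$\mathit{LAttr}=\nu Z.\,\mu Y.\ R\cup\big(\mathit{CPre}(Z)\cap\mathit{RPre}(Y)\big).$$

**Theorem 4.4.** *In every concurrent game, $\mathit{PCost}(q)=0$ if and only if $q\in\mathit{LAttr}$. This is decidable in polynomial time.*

*Proof: Appendix A.1.*

### 4.3. Memory

Joker attractor strategies need no memory, but improving on them may need a great deal. A strategy has *$M$ memory states* if it chooses its action from the current game state and the state of an $M$-state automaton that reads the play.

**Theorem 4.5.** *Let $0\le k\le L$. A strategy that wins $\mathit{Lock}_L$ against every positional opponent with at most $k$ Jokers needs at least $2^{L-k}$ memory states. Fewer than $2^{L-k+1}$ suffice.*

*Proof: Appendix A.2.*

So in these games, strategies with polynomially many memory states need $N-O(\log N)$ Jokers, although the positional cost is zero.

## 5. One Joker versus the full rank

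Consider a quantified Boolean formula

$$\Phi=\mathsf Q_1z_1\cdots\mathsf Q_nz_n.\ C_1\wedge\dots\wedge C_m,$$

where $n,m\ge1$ and each $C_j$ is a non-empty clause. Deciding whether $\Phi$ is true is PSPACE-complete [13].

**Theorem 5.1.** *Given $\Phi$ and an integer $r\ge2$, one can construct, in time polynomial in $|\Phi|$ and $r$, a deterministic concurrent game $G_{\Phi,r}$ with at most $(5n+m)r^2$ states such that $\mathit{JRank}(q^0)=r$ and*

$$\mathit{PCost}(q^0)=\begin{cases}1&\text{if }\Phi\text{ is true},\\ r&\text{if }\Phi\text{ is false.}\end{cases}$$

*Proof: Appendix A.3.*

### 5.1. The construction

Let $L=r-1$. There is a *block* $(c,\tau)$ for all $0\le\tau<c\le L$. We call $c$ its *stage* and $\tau$ its *track*. Each block has its own copy of the following states, where $1\le i\le n$, $\ell\in\{z_i,\neg z_i\}$ and $1\le j\le m$. We add the superscript $c,\tau$ when needed.

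| State | Kind | Successors |
|---|---|---|
| $v_i$ | Player 1 if $\mathsf Q_i=\exists$, else Player 2 | $t_{z_i}$, $t_{\neg z_i}$ |
| $t_\ell$ | penny | look: $s_\ell$; match: $p_1$ |
| $s_\ell$ | Player 2 | $v_{i+1}$, $e_c$ |
| $w$ | Player 2 | $h_1,\dots,h_m$ |
| $h_j$ | Player 1 | all $t_\ell$ with $\ell\in C_j$ |

The blocks of a track are chained: $v_{n+1}^{c,\tau}$ stands for $v_1^{c+1,\tau}$. For all $0\le\tau\le L$, the name $v_1^{L+1,\tau}$ stands for one common state $d$. Besides $\top$ and $\bot$, the remaining states are $d$ and three states for each stage $1\le c\le L$.

| State | Kind | Successors |
|---|---|---|
| $d$ | Player 2 | $p_1$, $\bot$ |
| $e_c$ | penny | look: $v_1^{c+1,c}$; match: $p_1$ |
| $p_c$ | penny | look: $u_c$; match: $p_{c+1}$ |
| $u_c$ | Player 1 | $e_c$, and all $w^{c,\tau}$ with $\tau<c$ |

Here $p_{L+1}=\top$. The initial state is $v_1^{1,0}$.

The pennies $p_1,\dots,p_L$ form a lock. Before reaching it, Player 1 passes through all stages. In each stage the players choose a truth assignment, and she learns the pennies of its true literals. She then pays one Joker at $d$.

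When she looks at $p_c$, she needs a known penny of stage $c$ to get back to the lock. Player 2 picks a clause, so she finds one if the assignment of that stage satisfies all clauses. Each position of the lock tests its own stage. Cheating with Jokers in one stage therefore does not help her pass the other tests.

If she fails a test, she arrives at an unknown penny. From there she must not be able to walk on to a known one, since that would take her back for free. Player 2 therefore diverts her through $e_c$ to track $c$, which is still unexplored.

He gains nothing by diverting her during the first pass. She then learns $e_c$, which passes test $c$, and track $c$ gives her new blocks for all later stages.

### 5.2. Consequences

Theorem 4.4 gives a simple upper bound on the positional cost: return $0$ if $q^0\in\mathit{LAttr}$, and the rank otherwise. On games of finite rank $r$, this bound is at most $r$ times the true value. Part (2) below says that this ratio cannot be lowered.

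**Corollary 5.2.** *The following statements hold, and the lower bounds need only deterministic games.*

1. *For each fixed $k\ge1$, deciding $\mathit{PCost}(q^0)\le k$ is PSPACE-complete.*
2. *Fix $r\ge2$ and $\alpha<r$. Unless P = PSPACE, no polynomial-time algorithm returns, for all games of rank $r$, a number between $\mathit{PCost}(q^0)$ and $\alpha\cdot\mathit{PCost}(q^0)$.*
3. *Fix $\varepsilon>0$. For games with $N$ states and finite rank $r\ge\max(2,N^{1/2-\varepsilon})$, it is PSPACE-hard to distinguish positional cost $1$ from positional cost $r$.*
4. *Unless NP = PSPACE, no deterministic algorithm wins every game from (3) of positional cost $1$, against all positional opponents, with fewer than $r$ Jokers and in polynomial time over the whole play.*

*Proof: Appendix A.4.*

## 6. Admissible strategies

Admissibility concerns the game without Jokers. A strategy of the Joker game yields a *Joker-inspired* strategy, which plays $a$ where the original plays $(a,x,q')$ [1].

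**Definition 6.1.** For a strategy $\sigma$ without Jokers, let $\mathit{Win}(\sigma)$ be the set of positional opponents against which it reaches $R$ from $q^0$. It is *admissible against positional opponents* if no strategy $\sigma'$ without Jokers satisfies $\mathit{Win}(\sigma)\subsetneq\mathit{Win}(\sigma')$.

Theorem 6.6(2) of [1] claims this property for the Joker-inspired strategy of every global cost-minimal strategy. It can fail for all of them at once.

**Example 6.2.** In the initial state, Player 1 chooses between entering $\mathit{Lock}_2$ and moving to a Player 2 state $g$ with successors $\top$ and $\bot$. The lock has rank 2 and $g$ has rank 1, so every cost-minimal strategy moves to $g$. Its Joker-inspired strategy loses when Player 2 picks $\bot$. Entering the lock and learning it wins against every positional opponent.

The proof in [1] asserts that a positional opponent can defeat any strategy from a Joker state, and that strategies which are not cost-minimal cannot dominate. The example contradicts both assertions.

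Allowing only positional strategies to dominate does not rescue the claim. Take a one-move game with Player 2 actions $x,y,z$, in which $a$ wins only against $x$, and $b$ wins only against $x$ and $y$. The Joker $(a,x,\top)$ is cost-minimal, but $b$ dominates $a$.

Unless P = PSPACE, there is also no efficient test for the games in which the claim does hold.

**Theorem 6.3.** *Given a concurrent game and a positional Player 1 strategy $\sigma$, deciding whether $\sigma$ is admissible against positional opponents is PSPACE-complete. Hardness holds for deterministic turn-based games, with $\sigma$ the Joker-inspired strategy of a Joker attractor strategy.*

*Proof: Appendix A.5.*

In the reduction, $\sigma$ passes a risky gate and then reaches one of two exits, depending on the opponent's table. A dominating strategy has to bypass the gate and still find the same exit. This is possible exactly when $\Phi$ is true.

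## 7. Conclusions

Against positional opponents, the Joker rank can greatly overestimate the help that Player 1 needs, and Joker-inspired strategies can be dominated. The games that need no help can be recognized efficiently. For the remaining games of rank $r$, the rank already gives the best approximation ratio available in polynomial time, unless P = PSPACE.

As a function of the number of states, our bound is not tight: the best ratio lies between $N^{1/2-\varepsilon}$ and $N$, under the same assumption. We also leave open whether *some* strategy that is admissible against positional opponents can always be executed in polynomial time.

## References

1. P. van den Bos and M. Stoelinga. With a little help from your friends: semi-cooperative games via Joker moves. *Logical Methods in Computer Science* 21(1:26), 2025. arXiv:2304.13417.
2. D. Berwanger. Admissibility in infinite games. *STACS*, 2007.
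3. M. Faella. Admissible strategies in infinite games over graphs. *MFCS*, 2009.
4. N. Basset, G. Geeraerts, J.-F. Raskin and O. Sankur. Admissibility in concurrent games. *ICALP*, 2017. arXiv:1702.06439.
5. C. H. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science* 84:127–150, 1991.
6. P. Hunter, G. A. Pérez and J.-F. Raskin. Reactive synthesis without regret. *Acta Informatica* 54, 2017. arXiv:1504.01708.
7. E. Asta and G. Avni. Playing against a partially-known opponent. arXiv:2611.36347, 2026.
8. M. van der Vegt, N. Jansen and S. Junges. Robust almost-sure reachability in multi-environment MDPs. *TACAS*, 2023.
9. L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee and K. S. Thejaswini. Randomise alone, reach as a team. arXiv:2603.07094, 2026.
10. L. de Alfaro, T. A. Henzinger and O. Kupferman. Concurrent reachability games. *Theoretical Computer Science* 386, 2007.
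11. N. Fijalkow and F. Horn. The surprizing complexity of generalized reachability games. arXiv:1010.2420, 2010.
12. E. F. Moore. Gedanken-experiments on sequential machines. *Automata Studies*, 1956.
13. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
14. A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.

## Appendix A. Proofs

In the *evaluation game* of $\Phi$, literals $\ell_i\in\{z_i,\neg z_i\}$ are chosen in order, by the existential or the universal player according to $\mathsf Q_i$. The existential player wins if every clause contains a chosen literal. If $\Phi$ is true, she has a winning strategy. Otherwise the universal player has a winning strategy $\rho$. By extending a partial play to a complete one, we get:

$(*)$ If $\ell_1,\dots,\ell_i$ is a possibly empty partial play that follows the winning strategy $\rho$, then some clause contains none of these literals.

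### A.1. Proof of Theorem 4.4

Let $Z=\mathit{LAttr}$. Then $Z=\bigcup_iY^i$, where $Y^0=R$ and $Y^{i+1}=R\cup(\mathit{CPre}(Z)\cap\mathit{RPre}(Y^i))$. The *level* of $s\in Z$ is the least $i$ with $s\in Y^i$.

Consider the following strategy. On the first visit to a state $s$ of level $i>0$, play an action that keeps the game in $Z$, and observe $f(s)$. On later visits, play an action $a$ with $\mathit{Moves}(s,a,f(s))\subseteq Y^{i-1}$. A play from $Z$ stays in $Z$ until it reaches $R$. It contains finitely many first visits, and every other move lowers the level. So it reaches $R$, and all states of $Z$ have positional cost $0$.

Conversely, let $\sigma$ win from $q$ without Jokers against all positional opponents. Let $P$ be the set of states that occur in these plays, up to and including the first visit to $R$. Then $q\in P$.

We first show $P\setminus R\subseteq\mathit{CPre}(P)$. Take a play that visits $s\in P\setminus R$ before $R$, and let $a$ be the action of $\sigma$ on the first visit to $s$. No table entry for $s$ has been used yet. So for every $x$ and every $s'\in\mathit{Moves}(s,a,x)$, some positional opponent produces the same prefix and continues to $s'$. Hence $s'\in P$.

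Let $Y$ be the least fixpoint of $Y\mapsto R\cup(\mathit{CPre}(P)\cap\mathit{RPre}(Y))$, and suppose that $P\setminus Y\ne\emptyset$. Each $s\in P\setminus Y$ lies outside $R$, hence in $\mathit{CPre}(P)$, hence outside $\mathit{RPre}(Y)$. So we can choose table entries for $s$ under which every regular action leads outside $Y$.

Take an opponent whose play visits $P\setminus Y$ before $R$, and give him these entries on all of $P\setminus Y$. The play is unchanged until it first enters $P\setminus Y$. From then on, each next state lies outside $Y$ by construction, and in $P$ by the definition of $P$. So the play never reaches $R$, a contradiction.

Thus $P\subseteq Y$. The Knaster–Tarski theorem gives $P\subseteq\mathit{LAttr}$. Each of the two nested iterations stabilizes within $N+1$ rounds, so $\mathit{LAttr}$ is computable in polynomial time. ∎

### A.2. Proof of Theorem 4.5

Let the strategy have $M$ memory states. For each of the $2^L$ opponents $f$, consider the last visit to $p_1$. From there the play runs straight through $p_1,\dots,p_L$, and each move is a correct guess or a Joker.

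Record the memory state at that visit, and the list of Player 2's actions during the subsequent Jokers, padded to length $k$. From this record we can replay the last $L$ moves. The strategy gives Player 1's action. Player 2's action equals her guess or, if she plays a Joker, is next on the list. So the record determines $f$, and $2^L\le M2^k$.

For the upper bound, learn the first $L-k$ pennies and pass the others with Jokers. The memory holds a binary string of length at most $L-k$, which takes $2^{L-k+1}-1$ states. ∎

### A.3. Proof of Theorem 5.1

The game has $\frac{r(r-1)}2(5n+m+1)+3r\le(5n+m)r^2$ states, and can clearly be built in polynomial time.

**The rank is $r$.** If Player 1 looks at every penny, the play from $q^0$ reaches $d$. From there, $L+1$ Jokers lead through $p_1,\dots,p_L$ to $\top$.

Conversely, against any fixed strategy, an opponent with memory can make every guess wrong and choose $\bot$ at $d$. A winning play must enter each of $p_1,\dots,p_L,\top$, and each entry then takes a Joker. So $\mathit{JRank}(q^0)=\mathit{Cost}(q^0)=L+1=r$.

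**If $\Phi$ is true, one Joker suffices.** Until she reaches $d$, Player 1 looks at every penny. In each block she starts her winning strategy for the evaluation game afresh. The play passes through all stages, and in each stage $c$ at least one of the following happens:

- (a) she visits $e_c$;
- (b) she completes a block $(c,\tau)$, so every clause has a literal $\ell$ for which she has visited $t_\ell^{c,\tau}$.

At $d$ she plays a Joker to $p_1$. From now on she matches every penny that she has visited before.

On her first visit to $p_c$ she looks, and arrives at $u_c$. In case (a) she moves to $e_c$. Otherwise she moves to the state $w^{c,\tau}$ given by (b), and answers Player 2's clause with a visited penny. Either way, she matches, returns to $p_1$, and then matches $p_1,\dots,p_c$. She thus reaches $\top$ with no further Joker.

**If $\Phi$ is false, $r$ Jokers are needed.** Fix a strategy $\sigma$ and a winning strategy $\rho$ of the universal player. We build a positional opponent together with his play against $\sigma$.

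A state is *new* at some time if the play has not visited it earlier. We fix Player 2's action in a state when it is new, and he repeats that action on all later visits. Since $\sigma$ is deterministic, we know Player 1's current action when we fix his. The resulting table, completed arbitrarily, is a positional opponent that produces the same play.

Suppose that the first visited state of a block is its state $v_1$. The *first run* of the block consists of this visit and the following ones, for as long as the play proceeds by regular moves along a path

$$v_1,\ t_{\ell_1},\ s_{\ell_1},\ v_2,\ \dots,\ v_n,\ t_{\ell_n},\ s_{\ell_n}.$$

A block that is first entered elsewhere has no first run. Every visit in a first run is to a new state. Whether a visit belongs to a first run depends only on the play so far.

At new states, Player 2 uses the following rules. Choices that they do not cover are arbitrary.

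- **R1.** At a penny where Player 1 guesses, he makes the guess wrong.
- **R2.** At $d$ he chooses $\bot$.
- **R3.** During a first run, he follows $\rho$ at the universal states $v_i$, using the literals of this run. At $s_{\ell_i}$ he chooses $v_{i+1}$.
- **R4.** At a state $s_\ell$ of stage $c$, outside a first run, he chooses $e_c$.
- **R5.** At $w^{c,\tau}$ he chooses, if possible, a clause for which no penny $t_\ell^{c,\tau}$ of its literals has been visited.

If the play never reaches $\top$, its cost is infinite. So assume that it does.

The pennies of stage $c$ are $p_c$, $e_c$ and all $t_\ell^{c,\tau}$. For $1\le c\le L$, let $T_c$ be the first time at which the play is at a *new penny of stage $c$, outside a first run*. This time exists and precedes the arrival at $\top$, because the play must visit $p_c$. Let $T_0=0$. The times $T_0,\dots,T_L$ are distinct, though not necessarily increasing.

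For $c\ge1$, the play before time $T_c$ has three properties.

- **F1.** It has visited neither $p_c$ nor $e_c$, since visits to these states never belong to a first run. Hence it has visited no $u_{c'}$ or $w^{c',\tau}$ with $c'\ge c$, because every path from $q^0$ to these states passes through $p_c$.
- **F2.** It has visited no block of track $c$. Every edge entering that track from outside starts at $e_c$ or at some $u_{c'}$ with $c'>c$, so this follows from F1.
- **F3.** In each block of stage $c$, there is a clause none of whose pennies has been visited. By the definition of $T_c$, every visited penny of the block was visited in its first run. By R3, the corresponding literals form a partial play that follows $\rho$, so $(*)$ applies.

These arguments allow for earlier Jokers, since Jokers also move along edges.

*Claim.* Let $0\le c\le L$. As long as Player 1 makes only regular moves from time $T_c$ on, the play reaches neither $\top$ nor a later time $T_{c'}$.

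To prove the claim, we follow the play from $T_c$. Every penny encountered below is new, so by R1 a guess leads to $\bot$. We may therefore assume that she always looks. Depending on the state at time $T_c$, the play starts in one of the following steps and continues through the later ones.

1. From $p_c$ it moves to $u_c$. Player 1 then chooses $e_c$, which leads to step 3, or some $w^{c,\tau}$. The latter state is new by F1. By F3 and R5, the play continues through a clause state to a new penny $t_\ell^{c,\tau}$. This visit is outside a first run.
2. From a new penny $t_\ell^{c,\tau}$ outside a first run, it moves to $s_\ell^{c,\tau}$. This state is new, because the penny is its only predecessor. The visit is again outside a first run, so by R4 the play moves to $e_c$.
3. The penny $e_c$ is new by F1. From there the play moves to $v_1^{c+1,c}$, which is $d$ if $c=L$.
4. All blocks of track $c$ are unvisited, by F2. So the play makes the first run of each of them in turn, and R3 keeps it on the track. It reaches $d$, and then $\bot$ by R2.

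For $c=0$ the play starts directly in step 4, with nothing visited before.

Every penny on this route either belongs to stage $c$ or is visited in a first run. So no other time $T_{c'}$ occurs on it. The route also avoids $\top$, which proves the claim.

Now sort $T_0,\dots,T_L$. They divide the moves before the arrival at $\top$ into $L+1$ disjoint intervals. By the claim, each interval contains a Joker. Hence $\mathit{PCost}(q^0)\ge r$, and the rank gives equality.

**One Joker is always needed.** The case $c=0$ of the claim does not use that $\rho$ is winning. Taking any $\rho$, we get $\mathit{PCost}(q^0)\ge1$ for true $\Phi$ as well. ∎

### A.4. Proof of Corollary 5.2

**Lemma A.1.** *Given a game, a number $k\le N$, and a non-empty set $F$ of positional opponents described by a Boolean circuit, one can decide in polynomial space whether some strategy has cost at most $k$ against every $f\in F$.*

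*Proof.* Consider a game on triples $(q,K,b)$, starting from $(q^0,\emptyset,k)$. Here $K$ is the partial table revealed so far, and $b$ is the number of Jokers left. Player 1 chooses an action, which may be a Joker only if $b>0$. An adversary then fills in the missing entries used in this move, such that $K$ still has a completion in $F$.

Along a play, $K$ changes finitely often. So every play of this game is the play against a single member of $F$, and conversely. The required strategy therefore exists exactly when Player 1 can force a visit to $R$ in this game.

This is a finite turn-based reachability game, so if she can win, she can do so without repeating a triple. Since $K$ only grows and $b$ only shrinks, a play contains at most $N(E+k+1)$ distinct triples, where $E$ is the number of table entries. The adversary can justify each move by exhibiting a completion in $F$. The problem is thus in alternating polynomial time, which equals PSPACE [14]. ∎

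(1) A finite positional cost is at most the rank, and hence at most $N$. So membership follows from Lemma A.1, with $F$ the set of all positional opponents. Hardness follows from Theorem 5.1 with $r=k+1$.

(2) On $G_{\Phi,r}$, the returned number is below $r$ exactly when $\Phi$ is true.

(3) Take $r=(5n+m)^{\lceil1/\varepsilon\rceil}$, which is polynomial in $|\Phi|$. Then $N\le r^{2+\varepsilon}$, so $r\ge N^{1/(2+\varepsilon)}\ge N^{1/2-\varepsilon}$.

(4) Run such an algorithm on the game from (3), and stop it when it exceeds its time bound. By Theorem 5.1, $\Phi$ is false exactly when some positional opponent prevents it from winning with fewer than $r$ Jokers. This opponent is a certificate that can be checked in polynomial time. So a PSPACE-complete problem lies in NP. ∎

### A.5. Proof of Theorem 6.3

**Membership.** Since $\sigma$ is positional, we can test $f\in\mathit{Win}(\sigma)$ by simulating $N$ moves. The strategy is dominated exactly when, for some $f^*\notin\mathit{Win}(\sigma)$, one strategy wins against all of $\mathit{Win}(\sigma)\cup\{f^*\}$. We enumerate $f^*$ and apply Lemma A.1 with $k=0$.

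**The game.** Add the clauses $z_i\vee\neg z_i$ to $\Phi$, so that every literal occurs. An *occurrence* is a pair $o=(j,\ell)$ with $\ell\in C_j$. Fix a linear order on the occurrences. For an occurrence $o$ of a literal of $z_i$, define:

- $\mathit{cl}(o)$ is the next occurrence in the same clause, or $g_-$ if there is none;
- $\mathit{lit}(o)$ is the next occurrence of the same literal, or $v_{i+1}$ if there is none.

Here $v_{n+1}=g_+$. Besides $\top$ and $\bot$, the states are as follows.

| State | Player | Successors |
|---|---|---|
| $q^0$ | 1 | $g_0$, $b_1$ |
| $b_1$ | 2 | $q^0$, $b_2$ |
| $b_2$ | 2 | $q^0$, $v_1$ |
| $g_0$ | 2 | $w$, $\bot$ |
| $g_+$ and $g_-$ | 2 | $\top$, $\bot$ |
| $w$ | 2 | the first occurrence in each clause |
| $v_i$ | 1 if $\mathsf Q_i=\exists$, else 2 | the first occurrences of $z_i$ and of $\neg z_i$ |
| $o$ | 2 | $o^+$, $o^-$ |
| $o^+$ | 1 | $g_+$, $\mathit{lit}(o)$ |
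| $o^-$ | 1 | $w$, $\mathit{cl}(o)$ |

A gate $g_0$, $g_+$ or $g_-$ is *closed* under $f$ if $f$ chooses $\bot$ there, and *open* otherwise. An occurrence $o$ is *positive* if $f$ chooses $o^+$, and *negative* otherwise. Let $\mathit{exit}(f)=g_+$ if the clause that $f$ chooses at $w$ has a positive occurrence, and $\mathit{exit}(f)=g_-$ otherwise.

**The attractor strategy.** We have $\mathit{JAttr}^0=\{\top\}$, and the first Joker states are $g_+$ and $g_-$. The first attractor step adds every $o^+$, through its move to $g_+$ only. Going backwards through each clause, the attractor adds all states $o^-$ and $o$. It therefore also adds $w$ and all $v_i$.

State $w$ is added only after the first occurrence of every clause. Until then, $o^-$ can be added only after $\mathit{cl}(o)$, and $o$ only after $o^-$. So every $o^-$ is added before $w$, through its move to $\mathit{cl}(o)$.

None of $q^0,b_1,b_2,g_0$ lies in $\mathit{JAttr}^1$. The next Joker states are $g_0$ and $b_2$. The following attractor step adds $q^0$, through its move to $g_0$ only.

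Thus every Joker attractor strategy moves from $q^0$ to $g_0$, from $o^+$ to $g_+$, and from $o^-$ to $\mathit{cl}(o)$. Compute a positional one, and let $\sigma$ be its Joker-inspired strategy. From $w$, this strategy reaches $\mathit{exit}(f)$. Hence

$$\mathit{Win}(\sigma)=\{f\mid g_0\text{ and }\mathit{exit}(f)\text{ are open under }f\}.$$

**If $\Phi$ is true, $\sigma$ is dominated.** Let $\sigma'$ first move to $b_1$. If the play returns to $q^0$, it follows $\sigma$ from then on. If the play reaches $v_1$, it follows a winning strategy of the evaluation game at the states $v_i$, and moves from $o^+$ to $\mathit{lit}(o)$. If it meets a state $o^-$, it moves to $w$ and follows $\sigma$ from then on.

Once $\sigma'$ reaches $v_1$, it arrives at $\mathit{exit}(f)$. This is clear if it meets some $o^-$. Otherwise it arrives at $g_+$, and all occurrences of the chosen literals are positive. Every clause contains one of them, so $\mathit{exit}(f)=g_+$.

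Hence $\mathit{Win}(\sigma)\subseteq\mathit{Win}(\sigma')$. The inclusion is strict: take an opponent who lets the play through $b_1$ and $b_2$, closes $g_0$, and opens $g_+$ and $g_-$.

**If $\Phi$ is false, $\sigma$ is admissible.** Suppose that $\mathit{Win}(\sigma)\subseteq\mathit{Win}(\sigma')$, and let $f\in\mathit{Win}(\sigma')$. We show that $f\in\mathit{Win}(\sigma)$.

First suppose that the play of $\sigma'$ against $f$ avoids $g_0$. It then reaches $v_1$ after visiting only $q^0,b_1,b_2$. Let $f'$ agree with $f$ on $b_1$ and $b_2$, make all occurrences positive, and follow $\rho$ against $\sigma'$ at the universal states $v_i$. With all occurrences positive, the play from $v_1$ reaches $g_+$ without repeating a state, so these choices do define a positional opponent.

By $(*)$, some clause has no visited occurrence. Change $f'$ so that it chooses this clause at $w$ and makes all of its occurrences negative. Also let it open $g_0$ and $g_-$, and close $g_+$. The play of $\sigma'$ is unchanged up to $g_+$, where it now loses. But $\sigma$ wins against this opponent, a contradiction.

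So the play against $f$ visits $g_0$. Since it is winning, $g_0$ is open, and the play reaches $\top$ through an open gate $g\in\{g_+,g_-\}$. Obtain $f''$ from $f$ by opening $\mathit{exit}(f)$ and closing the other of $g_+$ and $g_-$. Then $f''\in\mathit{Win}(\sigma)\subseteq\mathit{Win}(\sigma')$. Against $f''$, the strategy $\sigma'$ still arrives at $g$, so $g=\mathit{exit}(f)$. Thus both $g_0$ and $\mathit{exit}(f)$ are open under $f$, and $f\in\mathit{Win}(\sigma)$.

We conclude that $\sigma$ is admissible against positional opponents exactly when $\Phi$ is false. Since PSPACE is closed under complement, the problem is PSPACE-hard. ∎
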